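# From one well to exponentially many in variable-mass optimal-transport registration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport (OT) is widely used to align point clouds. Koehl, Delarue, and Orland adapted it to partial matching by letting the masses vary under a quadratic penalty of strength $\tau$, and noted that the resulting alignment depends strongly on its starting point. We study how many wells this energy can have, for clouds of $N$ points with unit reference masses in a fixed dimension $d\ge2$. Our first result is a sharp worst-case threshold for translations and the squared cost. Let $\tau^*$ be the largest eigenvalue of the sum of the two scatter matrices. For $\tau\ge\tau^*$ the energy is convex, as is the mean-field free energy at every temperature. For every $\varepsilon>0$, the range $(1-\varepsilon)\tau^*\le\tau<\tau^*$ already contains planar examples with $2^{\Omega(N)}$ wells, and exact global minimization is NP-hard there. Our second result concerns the Euclidean cost, for which we construct $2^{\Omega(N)}$ wells under translations, rigid motions, and similarities. We prove matching $2^{O(N)}$ upper bounds in the first setting, and in the second when $d=2$. The examples use high-precision coordinates, and their barriers are exponentially small.

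## I. INTRODUCTION

To register two point clouds is to find the transformation that brings one closest to the other. OT gives a natural measure of closeness because it needs no prior correspondence between the points. Its balanced form matches everything, however, and is unsuitable when the clouds overlap only in part. Relaxing the masses removes this restriction. We ask what the relaxation costs in the search for the transformation.

### A. Registration with variable masses

Let $S_1=\{x_k\}$ and $S_2=\{y_l\}$ each contain $N\ge2$ points of $\mathbb R^d$. A *plan* is a nonnegative $N\times N$ matrix $G$ with total sum 1. Its row and column sums form the vector of masses $m=(m_1,m_2)\in\mathbb R^{2N}$. For a transformation $R$ and $p\in\{1,2\}$, set

$$U(G,R)=\sum_{kl}|x_k-R(y_l)|^p\,G_{kl}+\tau|m|^2,\qquad E(R)=\min_G U(G,R). \tag{1}$$

This is the variable-mass energy of Koehl, Delarue, and Orland [1, Eq. (17)], with unit reference masses and equal penalties.

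For fixed $R$, they compute $E$ as the zero-temperature limit of a mean-field energy $U^{\rm MF}_\beta$ and a free energy $F^{\rm MF}_\beta$. They then minimize over similarities by a quasi-Newton method, with Euclidean distances as costs. They list the dependence on initialization as a problem still to be solved.

### B. Earlier work

With fixed masses and $p=2$, the cost is a parabola in the translation, so it has one minimum [2]. For $p=1$, approximation schemes are known [3]. Bringmann *et al.* [4] give polynomial algorithms for the $L_1$ and $L_\infty$ norms in fixed dimension, and note that partial matching on the line can have $\Theta(N^2)$ separate minima.

The closest work concerns injective partial matching of $M$ points into $N$ points with the squared cost. Rote [5] showed that a line of translations meets at most $M(N-M)+1$ regions with different optimal matchings. Ben-Avraham *et al.* [6] constructed $\Omega(M^2(N-M)^2)$ such regions in the plane. The published lower bounds that we know for these counts in fixed dimension are all polynomial.

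Several of our tools come from elsewhere. Eliminating the transformation is known to leave a concave term of low rank [7], and one negative eigenvalue makes general quadratic programming NP-hard [8]. Our basic polytope is a Klee–Minty cube [9], realized by a variant of the networks of Zadeh [10] and of Disser and Skutella [11]. The use of two slightly different networks to encode Partition is from Ref. [11]. The identity that makes the cube approximate a parabola is a form of the sawtooth expansion of the square [12].

### C. Our contribution

We locate the worst-case threshold in $\tau$ at which convexity gives way to exponentially many wells, and we determine the exponential order of their number. No numerical weights are used: all reference masses equal 1, and the geometry creates the capacities of the network through the penalty in Eq. (1).

Section II states the results. Section III describes the construction shared by the lower bounds, and Sec. IV discusses their scope. The proofs are in the Appendixes.

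## II. THE LANDSCAPE OF THE REGISTRATION ENERGY

We say that $E$ has $w$ *wells* if some sublevel set $\{R:E(R)\le\ell\}$ has $w$ connected components. The wells constructed below are compact, and each contains a local minimum. Some points are repeated for convenience. The barriers are strict, so a small perturbation makes the points distinct.

Let $\bar x$ and $\bar y$ be the centroids, and define

$$\Sigma=\sum_k(x_k-\bar x)(x_k-\bar x)^T+\sum_l(y_l-\bar y)(y_l-\bar y)^T,\qquad \tau^*=\lambda_{\max}(\Sigma).$$

**Theorem 1.** Let $p=2$, $R(y)=y+t$, and $\tau\ge\tau^*$. Then $E$ is convex in $t$, and so is $F^{\rm MF}_\beta$ for every $\beta>0$. For rational data, a global minimizer of $E$ can be computed in polynomial time. At such a minimizer, at least $N/(d+1)$ points of each cloud carry mass.

*Proof.* See Appendix A.

The last statement shows that a small overlap can only be isolated below $\tau^*$. Our main result is that no constant fraction of $\tau^*$ is safe.

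**Theorem 2.** Let $p=2$, consider translations, and fix $d\ge2$ and $\varepsilon\in(0,1)$.

(a) For every $n$, there are planar clouds with $N=O(n)$ and a penalty $(1-\varepsilon)\tau^*\le\tau<\tau^*$ for which $E$ has at least $2^n$ wells.

(b) For rational data written in binary, with $\tau$ in this range, it is NP-hard to decide whether $\min_tE\le\ell$.

*Proof.* See Appendix D.

For the Euclidean cost, even a very large penalty does not give convexity.

**Theorem 3.** Let $p=1$ and fix $d\ge2$. Consider the group of translations, of rigid motions, or of similarities. For every $n$ and $\tau>0$, there are clouds with $N=O(n)$ for which $E$ has at least $2^n$ wells. For translations, the ratio of $\tau$ to the diameter of $S_1\cup S_2$ can be made arbitrarily large.

*Proof.* See Appendix E.

**Theorem 4.** Fix $d$. For all clouds and all $\tau>0$, the number of wells is at most

- $2^{O(N)}$ for $p=2$ and translations;
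- $2^{O(N)}$ for $p=1$, $d=2$, and any of the three groups;
- $2^{O(N\log N)}$ for $p=1$, any $d$, and any of the three groups.

*Proof.* See Appendix F.

The worst-case count, over clouds of at most $N$ points, is therefore $2^{\Theta(N)}$ in the first two cases when $d\ge2$. The following duality-gap estimate shows that the wells persist at sufficiently low positive temperatures.

**Property 1.** For every $R$, $0\le U^{\rm MF}_\beta(R)-E(R)\le N^2/\beta$.

*Proof.* See Appendix A.

## III. A CHAIN OF TRIANGLES

### A. A cube with a parabolic shadow

Fix $n\ge2$ and positive integers $c_0,\dots,c_n$, each larger than the sum of its predecessors. Let $\bar c$ be their sum, and put

$$Z=\{\pm c_0\pm\dots\pm c_{n-1}\}.$$

Define $f_0=c_0$, $f_{2j-1}=c_j$ for $1\le j\le n$, and $f_{2j}=2c_j$ for $1\le j<n$. Consider the system

$$a_{i+1}+b_{i+1}+b_i-a_i=f_i\qquad(0\le i<2n) \tag{2}$$

in nonnegative unknowns, with $a_0=b_0=0$ and $a_{2j}=0$ for $1\le j<n$. Set

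$$u=a_{2n}+b_{2n}-c_n,\qquad L=L_0-2\sum_{j=1}^{n-1}c_jb_{2j},\qquad L_0=c_0^2+3\sum_{j=1}^{n-1}c_j^2 .$$

**Property 2.**

(a) The solutions form a bounded set, on which $|u|\le\bar c$ and $L\ge u^2$. For every $z\in Z$, some solution has $u=z$ and $L=z^2$. For every real $s$,
$$\min\,(L-2su+s^2)=\operatorname{dist}(s,Z)^2 .$$

(b) Every solution satisfies $\sum_{i\ \rm odd}a_i=(u+c_0+\dots+c_{n-1})/2$.

(c) Suppose a nonnegative vector satisfies Eq. (2) with errors at most $\gamma$. Then there is an exact solution whose values of $u$ and of each $b_{2j}$, $j<n$, differ from its own by at most $3n\gamma$.

*Proof.* See Appendix B.

### B. Realization by points

The *chain* has vertices $P_i,Q_i$ for $0\le i\le2n$. Its edges are $M_i=P_iQ_i$ and, for $i\ge1$, $A_i=P_{i-1}Q_i$ and $B_i=P_{i-1}P_i$.

Give each vertex a position $\xi$ in the plane and a potential $\pi(\xi)$. The *reduced cost* of a pair is $|\xi+\xi'|^p-\pi(\xi)-\pi(\xi')$.

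**Property 3.** There are positions and potentials $\pi(P_i)=\pi(Q_i)=\pi_i$ for which the reduced cost is zero on edges and at least $1/2$ on all other pairs, including $\xi=\xi'$. One may take:

- for $p=1$, $P_i=(3(-5)^i,0)$, $Q_i=(\tfrac29(-5)^i,\upsilon5^i)$, and $\pi_i=2\cdot5^i$, with $\upsilon=\sqrt{455}/9$;
- for $p=2$ and any sufficiently large $q$, the complex numbers $P_i=\omega^i$ and $Q_i=\zeta\omega^i$, and $\pi_i=\nu q^{2i}$. Here $\omega=qe^{2\pi{\rm i}/3}$, $\zeta={\rm i}+O(1/q)$, and $\nu=1+O(1/q)$.

Small changes of the edge lengths $|\xi+\xi'|$ can be prescribed independently, with proportionally small displacements.

*Proof.* See Appendix C.

We perturb this configuration using a small parameter $\delta$ and a constant $\theta>0$. Put $f_{2n}=0$ if $p=1$ and $f_{2n}=c_n$ if $p=2$. Change $\pi(Q_i)$ to $\pi_i+\delta f_i$. Call $A_{2j}$ *closed* for $1\le j<n$, and also for $j=n$ if $p=2$. All other edges are *open*.

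Move the points so that the reduced cost is

$$\delta\ \text{ on closed edges},\qquad -2\theta\delta^4c_j\ \text{ on }B_{2j}\ (1\le j<n),\qquad 0\ \text{ on all other edges}. \tag{3}$$

Pairs that are not edges keep reduced cost at least $1/4$.

A *copy* of the chain centered at $o$ places $o+\xi$ in $S_1$ and $o-\xi$ in $S_2$, both with potential $\pi(\xi)$, for each vertex $\xi$. An edge then corresponds to two entries of $G$, and we call their average its *flow*. The mass of a vertex is likewise the average of the masses of its two points.

### C. Potentials become masses

In our examples the potentials have the same mean $\bar\pi$ on both clouds. Define

$$r_{kl}(R)=|x_k-R(y_l)|^p-\pi(x_k)-\pi(y_l),\qquad m^0=\frac1N+\frac{\bar\pi-\pi}{2\tau}.$$

The vector $\pi+2\tau m^0$ is constant, and each cloud has total mass 1. Hence

$$U(G,R)=U_0+\sum_{kl}r_{kl}(R)G_{kl}+\tau|m-m^0|^2,\qquad U_0=\pi\cdot m^0+\tau|m^0|^2 . \tag{4}$$

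Write the flows on $A_i$ and $B_i$ as $\delta a_i/(2\tau)$ and $\delta b_i/(2\tau)$. If a copy uses only its open edges, subtracting the balance at $Q_i$ from that at $P_i$ gives

$$a_{i+1}+b_{i+1}+b_i-a_i=\frac{2\tau}{\delta}\,[m(P_i)-m(Q_i)]\qquad(0\le i\le2n), \tag{5}$$

with $a_{2n+1}=b_{2n+1}=0$. For $m=m^0$ the right side is $f_i$, so the cube appears.

Conversely, a bounded nonnegative solution of Eq. (5) gives such a plan when $\delta/\tau$ is small compared with the masses. One puts the remaining mass of $Q_i$ on $M_i$.

## IV. DISCUSSION

Annealing solves the inner problem of Ref. [1], but the outer problem can have exponentially many wells even with unit reference masses. For the squared cost and translations, this complexity is due entirely to the freedom of the masses, since the balanced energy is a parabola. It begins arbitrarily close to the threshold of Theorem 1.

These are worst-case statements. A particular pair of clouds may remain convex far below $\tau^*$. Our barriers are exponentially small, and the hardness is of the weak kind associated with Partition. The results therefore do not exclude approximation schemes or good behavior on typical data.

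We leave open the gap between $2^{\Omega(N)}$ and $2^{O(N\log N)}$ for the Euclidean cost in dimension $d\ge3$. Our plans are fractional, so they also do not settle whether injective partial matching has polynomially many regions [5,6].

## APPENDIX A: PROOFS OF THEOREM 1 AND PROPERTY 1

Center both clouds, which only shifts $t$. Let $\Xi$ be the $2N\times d$ matrix with rows $x_k$ and $-y_l$, so that $\Xi^T\Xi=\Sigma$. Then

$$U=\sum_{kl}|x_k-y_l|^2G_{kl}+|t-\Xi^Tm|^2+m^T(\tau I-\Xi\Xi^T)m .$$

For $\tau\ge\tau^*$ this is jointly convex in $(G,t)$. Hence $E$ is convex. Its minimization is a convex quadratic program, which is solvable exactly in polynomial time [13].

Let $\Gamma$ be the convex conjugate of $v\mapsto\ln\int_0^1e^{vg}dg$. The effective free energy in Eq. (31) of Ref. [1] is the Lagrange dual function for minimizing $U+\beta^{-1}\sum\Gamma(G_{kl})$ over plans. The uniform plan is strictly feasible, so $F_\beta^{\rm MF}$ equals this minimum. Joint convexity applies again.

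The uniform plan at $t=0$ has energy $(\operatorname{tr}\Sigma+2\tau)/N\le(d+2)\tau/N$. Since $|m_1|^2$ and $|m_2|^2$ are each at least $1/N$, each is at most $(d+1)/N$ at a global minimum. The bound on the supports follows from the Cauchy–Schwarz inequality.

For Property 1, the mean-field equations [1, Eqs. (33)–(35)] give a plan $G^\beta_{kl}=\phi(\beta v_{kl})$, where $\phi(v)=1/v-1/(e^v-1)$. The numbers $v_{kl}$ differ from $\partial U/\partial G_{kl}$ at $G^\beta$ by a common constant. By convexity, any plan $G$ satisfies

$$U(G^\beta)-U(G)\le\sum_{kl}v_{kl}(G^\beta_{kl}-G_{kl}).$$

Each term is at most $1/\beta$, because $0\le G_{kl}\le1$, $v\phi(v)\le1$ for $v\ge0$, and $\phi(-v)=1-\phi(v)$. ∎

## APPENDIX B: PROOF OF PROPERTY 2

Put $u_0=0$ and $u_j=a_{2j-1}-b_{2j-1}$. Equation (2) is equivalent to

$$a_{2j-1}+b_{2j-1}=c_{j-1}-u_{j-1}\ \ (1\le j\le n),\qquad b_{2j}=c_j+u_j\ \ (1\le j<n),\qquad u=u_n .$$

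Nonnegativity of the variables of odd index means

$$|u_j|\le c_{j-1}-u_{j-1}\qquad(1\le j\le n). \tag{B1}$$

By induction, $|u_j|\le c_0+\dots+c_{j-1}<c_j$, so the remaining sign constraints can always be met. Apart from the free splitting of $a_{2n}+b_{2n}$, the solutions are thus the points of the polytope (B1).

The two inequalities for one $j$ cannot both be tight. The vertices are therefore the points with $u_j=\pm(c_{j-1}-u_{j-1})$ for all $j$, and their values of $u_n$ form $Z$. Expanding the squares gives

$$L-u^2=\sum_{j=1}^n\left[(c_{j-1}-u_{j-1})^2-u_j^2\right].$$

This is nonnegative and vanishes at every vertex. The affine function $L-2su+s^2$ attains its minimum at a vertex, where it equals $(s-u)^2$. This proves (a).

Summing $a_{2j-1}=(c_{j-1}-u_{j-1}+u_j)/2$ proves (b).

For (c), the approximate solution satisfies Eq. (B1) with errors at most $2\gamma$. Starting from $u_0'=0$, let $u_j'$ be the nearest point to $u_j$ in the interval $|u_j'|\le c_{j-1}-u_{j-1}'$. Then $|u_j-u_j'|\le2j\gamma$. Recovering $b_{2j}$ and $u$ adds an error of at most $\gamma$. ∎

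## APPENDIX C: PROOF OF PROPERTY 3

*The case $p=1$.* Substitution gives

$$|P_i+Q_i|=4\cdot5^i,\qquad |P_{i-1}+Q_i|=|P_{i-1}+P_i|=12\cdot5^{i-1},$$

so the edges have zero reduced cost. Since $\upsilon>2.37$, the other pairs satisfy the following bounds, all of which exceed $1/2$.

| Pair | Lower bound on the reduced cost |
|---|---|
| $Q_i,Q_j$ | $0.37\,(5^i+5^j)$ |
| $P_i,P_j$, with $i-j$ even | $5^i+5^j$ |
| $P_i,P_j$, with $i-j\ge3$ odd | $5^i-5^{j+1}$ |
| $Q_i,P_j$, with $j\le i-2$ | $0.29\cdot5^i$ |
| $Q_i,P_j$, with $j\ge i+1$ | $5^j-\frac{20}9\,5^i$ |

*The case $p=2$.* Define $\nu$ and $\zeta$ by

$$\nu(1+q^{-2})=|1+\omega^{-1}|^2=|\zeta+\omega^{-1}|^2,\qquad |1+\zeta|^2=2\nu .$$

At $1/q=0$, the two circles defining $\zeta$ cross transversally at $\rm i$. A solution $\zeta={\rm i}+O(1/q)$ therefore exists, and it gives all edges zero reduced cost.

Let $\chi,\chi'\in\{1,\zeta\}$ and $j\ge1$. The reduced cost of $(\chi\omega^i,\chi'\omega^{i-j})$, divided by $q^{2i}$, is

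$$|\chi|^2-\nu+2\operatorname{Re}(\bar\chi\chi'\omega^{-j})+O(q^{-2}),$$

uniformly in $j$. It vanishes for $j=1$ and $\chi'=1$. Consequently $1-\nu=1/q+O(q^{-2})$ and $|\zeta|^2-\nu=\sqrt3/q+O(q^{-2})$.

For $j\ge2$, the expression has leading term $1/q$ or $\sqrt3/q$. For $j=1$ and $\chi'=\zeta$, its leading term is $(\sqrt3+1)/q$ or $(\sqrt3-1)/q$. Finally, a vertex of index $i$ paired with itself has reduced cost $(2+O(1/q))q^{2i}$. All these reduced costs exceed $1/2$ for large $q$.

*Changing lengths.* Keep $P_0$ and the directions of $P_{i-1}+P_i$ and $P_0+Q_0$ fixed. The prescribed lengths determine the $P_i$ successively, and also $Q_0$. Each remaining $Q_i$ is an intersection point of two circles centered at $-P_{i-1}$ and $-P_i$. These cross at an angle bounded away from zero, uniformly in $i$ and in large $q$. The displacements are thus at most the changes in length times a factor polynomial in $n$. ∎

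## APPENDIX D: PROOF OF THEOREM 2

It suffices to work in the plane, since a perpendicular translation only adds its squared length to $E$.

*The clouds.* Take two admissible sequences $c,c'$ of the same length, with sets $Z,Z'$. Let $\bar c$ be the larger of their sums, and put

$$\Phi(s)=\operatorname{dist}(s,Z)^2+\operatorname{dist}(s,Z')^2 .$$

Choose $\theta=1$, $q=C_1\bar c^{\,4}$, and $\delta=q^{-C_2n}$. Here $C_1$ is a large absolute constant, and $C_2$ is a constant chosen large afterwards. In this appendix, $O(\cdot)$ hides factors at most $q^{Cn}$, with $C$ independent of $C_2$.

For each sequence, take four copies of its chain, obtained by the reflections $\xi\mapsto(\sigma_1\xi_1,\sigma_2\xi_2)$ with $\sigma_1,\sigma_2=\pm1$. Center the eight copies at $(0,\pm D),\dots,(0,\pm4D)$, where $D=100q^{2n}$. They contribute $N_c=8(4n+2)$ points to each cloud.

Add a *ballast* with $K=100N_c$ points in each cloud. Its points in $S_1$ are at the origin. Its points in $S_2$ are split equally between $(\pm D,0)$. All have potential $D^2/2$.

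Let $F$ consist of the entries of the open edges and all pairs within the ballast. In this appendix $r_{kl}$ denotes the reduced cost at $t=0$. It vanishes within the ballast and exceeds 1 between different copies, or between a copy and the ballast. Hence $r_{kl}\ge\delta$ outside $F$.

By the reflections, both centroids vanish, $\Xi^Tm^0=0$, and $\Sigma=\operatorname{diag}(\lambda_1,\lambda_2)$. Moreover $\lambda_1\ge KD^2$ and $\lambda_2\le34N_cD^2$, so $\tau^*=\lambda_1$.

Put $g=\operatorname{Re}[(1-\zeta)\omega^{2n}]$. The argument of $(1-{\rm i})\omega^{2n}$ is $-45^\circ$, $75^\circ$, or $195^\circ$, so $|g|\ge q^{2n}/3$. Define

$$\tau=\lambda_1-32g^2\delta^3,\qquad \kappa=\delta^5/\tau,\qquad s=2gt_1/\delta .$$

For large $C_2$ we have $(1-\varepsilon)\tau^*<\tau<\tau^*$. Also $1-\lambda_2/\tau\ge1/2$, and $m^0\ge2/(3N)$ because all potentials lie in $[0,D^2/2]$.

*An exact formula.* Let $m(t)=m^0+\Xi t/\tau$. Completing the square in Eq. (4) gives

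$$U=U_0+|t|^2-\frac{t^T\Sigma t}{\tau}+\sum r_{kl}G_{kl}+\tau|m-m(t)|^2 .$$

By Eq. (3), the open edges of a copy contribute $\kappa(L-L_0)$. The choice of $\tau$ gives $(1-\lambda_1/\tau)t_1^2=-8\kappa s^2$. With $E_0=U_0-\kappa\sum_{\rm copies}L_0$, we obtain

$$U-E_0=\kappa\sum_{\rm copies}(L-s^2)+\Big(1-\frac{\lambda_2}{\tau}\Big)t_2^2+\sum_{kl\notin F}r_{kl}G_{kl}+\tau|m-m(t)|^2 . \tag{D1}$$

At $m=m(t)$ and $t_2=0$, the right side of Eq. (5) is $f_i+\sigma_1s\,(P_i-Q_i)_1/g$. Since $a_{2n}=0$ here, the equations are therefore

$$\text{Eq. (2)}\quad\text{and}\quad u=\sigma_1s, \tag{D2}$$

with errors at most $5|s|/q$.

*Lower bound.* Suppose $E(t)\le E_0+4\kappa$, and let $G$ be optimal. Then $|t|=O(1)$, since otherwise every transport cost would exceed this level. In particular $|s|=O(1/\delta)$.

Let $J$ be the mass outside $F$, and let $\Delta=|m-m(t)|$. In each copy, the flows on the open edges satisfy Eq. (D2) with error at most

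$$\gamma=5|s|/q+O(J+\Delta+|t_2|)/\delta .$$

To begin with, $\gamma=O(1/\delta)$. Property 2(a,c) gives $L\ge-6n\bar c\gamma$, and Eq. (D1) then yields

$$\delta J+\tau\Delta^2+t_2^2/2=O(\delta^4)(1+s^2).$$

Using $|s|=O(1/\delta)$ for the bound on $J$, we find $J+\Delta+|t_2|=O(\delta^2)(1+|s|)$. Thus $\gamma\le6(1+|s|)/q$.

Property 2(c) now provides an exact solution, with values $L',u'$, such that

$$|L-L'|\le6n\bar c\gamma,\qquad |u'-\sigma_1s|\le4n\gamma .$$

Since $|u'|\le\bar c$, it follows that $|s|\le2\bar c$ and $\gamma\le18\bar c/q$. Finally,

$$L'-s^2=(L'-2\sigma_1su'+s^2)+2\sigma_1s\,(u'-\sigma_1s).$$

The set $Z$ is symmetric, so Property 2(a) gives $L-s^2\ge\operatorname{dist}(s,Z)^2-1/200$ for large $C_1$. The same holds for the copies of $c'$. Summing in Eq. (D1), we have shown

$$E(t)\le E_0+4\kappa\quad\Longrightarrow\quad E(t)\ge E_0+4\kappa\,[\Phi(s)-1/100]. \tag{D3}$$

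*Upper bound.* Let $z\in Z\cap Z'$ and $\eta=q^{-1/2}$. Choose $t_2=0$ and $s=(1-\eta)z$.

In each copy, take the solution with $u=\sigma_1z$ and $L=z^2$, with weight $1-\eta$. Mix it with the solution having all $u_j=0$, with weight $\eta$. The mixture solves Eq. (D2), and all its variables on open edges are at least $\eta/2$.

The errors of size at most $5\bar c/q$ in the true equations (5) can be corrected using only $a_1$ and the $b_i$. Solve backwards for $b_{2n},\dots,b_2$, and then solve the first two equations for $a_1$ and $b_1$. Each correction is at most $5(2n+1)\bar c/q<\eta/2$, so nonnegativity is preserved. The result satisfies

$$L-s^2\le3\eta\bar c^{\,2}\le1/200 .$$

The two points of each vertex have equal masses in $m(t)=m^0+O(\delta)$. These flows therefore extend to a plan on each copy. The ballast has equal total masses on its two sides, so it can be coupled arbitrarily. This gives a plan on $F$ with masses exactly $m(t)$, and Eq. (D1) shows

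$$E(t)\le E_0+\kappa/25\quad\text{at a point with }|s-z|<1/10 . \tag{D4}$$

*Proof of (a).* Take $c_j=c_j'=2^j$. Then $Z$ consists of the $2^n$ odd integers of absolute value less than $2^n$. By Eq. (D3), the compact set $\{E\le E_0+\kappa\}$ contains no point at which $s$ is an even integer. The points given by Eq. (D4) lie in $2^n$ different components.

*Proof of (b).* Partition asks whether positive integers $\alpha_0,\dots,\alpha_{n-1}$ have a signed sum equal to zero. Put $T=2\sum\alpha_j$, and take

$$c_j=2^jT,\qquad c_j'=2^jT+\alpha_j\quad(j<n),\qquad c_n=c_n'=2^{n+1}T .$$

Both sequences are admissible. A signed sum in $Z$ can equal one in $Z'$ only if their signs agree. Hence $Z\cap Z'\ne\emptyset$ exactly when the Partition instance has a solution.

In that case $\min E\le E_0+\kappa/25$. Otherwise $\Phi\ge1/2$ everywhere, and $\min E>E_0+\kappa$.

The construction uses arithmetic and well-conditioned square roots. All data can thus be rounded to accuracy $\delta^6$ in polynomial time. This changes $E$ by $O(\delta^6)$ on the bounded region that matters, and changes $\tau^*-\tau$ by $O(\delta^6)$. Both the gap and the range of $\tau$ are preserved. A rational approximation of $\ell=E_0+\kappa/2$ completes the reduction. ∎

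## APPENDIX E: PROOF OF THEOREM 3

Scaling the clouds and $\tau$ together only scales $E$, so we may choose $\tau$ freely. Fix $c_j=2^j$ and let $\delta\to0$. Constants may now depend on $n$ and $d$. Set

$$h=\delta^3,\qquad \tau=\tfrac12\delta^{-3},\qquad \Lambda=\delta^{-6}.$$

The unit of flow $\delta/(2\tau)$ is then $\delta^4$. The constant $\theta$ is chosen below.

*The clouds.* The central cluster consists of two copies of the chain, with positions $\sigma\xi$ for $\sigma=\pm1$, centered at $\pm20\cdot5^{2n}e_1$. It has $N_c=2(4n+2)$ points in each cloud.

Add $d+1$ *anchors* at $z_0=-\Lambda\sum_{j=1}^de_j$ and $z_j=\Lambda e_j$. With $K_j=2N_c+j$, anchor $j$ has $K_j$ points of $S_1$ at each of $z_j\pm he_2$, and $2K_j$ points of $S_2$ at $z_j$. Their potentials are $h/2$.

The $d+2$ clusters have different sizes. Let $F$ consist of the entries of the open edges and all pairs within each anchor.

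*Localization.* Suppose $E(R)\le U_0+h$, and let $G$ be optimal. Since $U_0=2\tau/N+O(1)$, the transport cost is $O(1)$ and every mass is $1/N+O(\tau^{-1/2})$. Thus every point of $R(S_2)$ is within $O(1)$ of $S_1$, and conversely.

The anchors span a simplex of size $\Lambda$, so the linear part of $R$ is $O(1)$. Each cluster is consequently mapped within $O(1)$ of a single cluster, and this defines a permutation of the clusters. Only mass $O(1/\Lambda)$ can pass between clusters that do not correspond. Corresponding clusters must therefore have equal sizes, so the permutation is the identity.

Put $v_j=R(z_j)-z_j$ and $V=\max|v_j|$, so that $V=O(1)$. The central cluster lies inside the simplex, and its points move by at most $V$.

A pair ending in anchor $j$ has $r_{kl}(R)\ge|v_j|-2h$. A pair ending in the central cluster has $r_{kl}(R)\ge-V-O(\delta^4)$. Each anchor has mass at least $3N_c/N$, while the central cluster has mass at most $2N_c/N$. Equation (4) gives

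$$h\ge VN_c/N-O(h).$$

Hence $V=O(h)$, and the sublevel set is compact. The vector $t=R(0)$ is the mean of the $v_j$. On the central cluster,

$$R(y)=y+t+O(h/\Lambda)=y+t+O(\delta^9).$$

*Freezing the masses.* On $F$ we now have $|r_{kl}(R)|\le\varrho=O(h)$. Outside $F$ we have $r_{kl}(R)\ge\delta/2\ge4N\varrho$.

Let $W(R)$ be the minimum of $\sum r_{kl}(R)G_{kl}$ over plans on $F$ with masses $m^0$. Such plans exist by Property 2. The residual graph of a minimizer has no negative cycle. Shortest-path distances from an added source, joined to every vertex at zero cost, give optimal dual variables $\psi$ with all entries at most $2N\varrho$ in absolute value.

These variables are also feasible outside $F$. Every plan therefore satisfies

$$\sum r_{kl}(R)G_{kl}\ge\psi\cdot m=W(R)+\psi\cdot(m-m^0).$$

Completing the square in Eq. (4), and using $|\psi|^2/(4\tau)=O(\delta^9)$, gives

$$E(R)\ge U_0+W(R)-O(\delta^9). \tag{E1}$$

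The inequality $E(R)\le U_0+W(R)$ holds for every $R$.

*The anchors.* Write $t=t_2e_2+t_\perp$. The contribution of anchor $j$ to $W$ is a weight of at least $1/N$ times $\alpha(v_j)$, where

$$\alpha(v)=|v+he_2|+|v-he_2|-2h\ge\frac{|v_\perp|^2}{|v|+h}.$$

The inequality follows from $|v|\pm v_2\ge|v_\perp|^2/(2|v|)$. Since $\alpha$ is convex and nonnegative, the anchors contribute at least a positive constant times $|t_\perp|^2/h$. They contribute zero when $R$ is a translation along $e_2$ of length at most $h$.

*The chains.* In a plan defining $W$, each copy satisfies Eq. (2) and $a_{2n}=b_{2n}$, and every such solution is allowed. Property 2(b) gives $\sum_ia_i=u+\bar c/2$. The flow on $M_i$ is $m^0(Q_i)-\delta^4a_i$.

For an edge with $v=\xi+\xi'$ and $\hat v=v/|v|$, the translated length in copy $\sigma$ is

$$|v-\sigma t|=|v|-\sigma\hat v\cdot t+\frac{|t|^2-(\hat v\cdot t)^2}{2|v|}+O(|t|^3).$$

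Up to $O(\delta)$, the second component of $\hat v$ is $0$ on $B_i$, $\upsilon/4$ on $M_i$, and $5\upsilon/12$ on $A_i$. Put

$$w=\frac{5\upsilon}{12}-\frac\upsilon4,\qquad H=\frac1N\sum_{i=0}^{2n}\frac{1-\upsilon^2/16}{4\cdot5^i}>0 .$$

The terms linear in $t$ that come from $m^0(Q_i)$ cancel exactly between the two copies. So do the leading terms from the constant $\bar c/2$. The total contribution of the chains is

$$\sum_{\sigma=\pm1}\left[Ht_2^2-2\delta^4w\,\sigma t_2\,u_\sigma+2\theta\delta^8(L_\sigma-L_0)\right],$$

where $u_\sigma$ and $L_\sigma$ belong to copy $\sigma$. The error is

$$O(\delta)(\delta^8+|t|^2)+O(|t_\perp|)(\delta^4+|t|).$$

Now choose

$$\theta=\frac{w^2}{2H},\qquad s=\frac{Ht_2}{\delta^4w},\qquad \kappa=\frac{\delta^8w^2}{H},\qquad E_0=U_0-2\kappa L_0 .$$

Each bracket becomes $\kappa(s^2-2\sigma su_\sigma+L_\sigma-L_0)$. By Property 2(a), its minimum is $\kappa[\operatorname{dist}(s,Z)^2-L_0]$.

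The errors involving $t_\perp$ are absorbed by the anchor term, at an additional cost $O(h)(\delta^8+t_2^2)$. Equation (E1) yields

$$E(R)\ge E_0+2\kappa\left[\operatorname{dist}(s,Z)^2-O(\delta)(1+s^2)\right]$$

whenever $E(R)\le U_0+h$. For the translation along $e_2$ with $s=z\in Z$, the same expansion gives $E\le E_0+O(\delta)\kappa$.

For small $\delta$, the set $\{E\le E_0+\kappa\}$ thus contains these $2^n$ translations. It contains no $R$ for which $s$ is an even integer in $[-2^n,2^n]$. It therefore has at least $2^n$ components.

If only translations are allowed, the error $h/\Lambda$ is absent, and the proof works with $\Lambda=1/\delta$. The ratio of $\tau$ to the diameter then tends to infinity. ∎

## APPENDIX F: PROOF OF THEOREM 4

*Reduction to counting supports.* Suppose $\mathcal F$ is a family of graphs with $O(N)$ edges each, such that for every $R$ some member supports an optimal plan. We show that there are at most $|\mathcal F|\,2^{O(N)}$ wells.

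Fix one graph. Write its plan entries as squares $g_e^2$. For $p=1$, write its edge lengths as $\ell_e^2$, with $\ell_e^4=|x_k-R(y_l)|^2$. Impose $\sum g_e^2=1$ and $U+z^2=\ell$, with one more real variable $z$.

Each of the three groups is the image of a real algebraic set of fixed dimension and degree. We thus obtain an algebraic set in $O(N)$ variables, defined by equations of bounded degree.

By Milnor's theorem [14], equations of degree at most $k$ in $M$ real variables define a set with at most $k(2k-1)^{M-1}$ components. The sublevel set of $E$ is the union over $\mathcal F$ of continuous images of these sets. This proves the claim.

*The general bound.* For the optimal masses, some optimal plan is a vertex of the transport polytope, and so is supported on a forest. There are $2^{O(N\log N)}$ forests on $2N$ labeled points.

*The squared cost.* A translation only adds row and column constants to the cost matrix. For given masses, it does not change the optimal plans.

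The cost matrix induces a regular subdivision of a product of two simplices of dimension $N-1$. Refine it to a triangulation. Every triangulation of this product has $\binom{2N-2}{N-1}$ maximal simplices, which correspond to spanning trees [15]. For any masses, a simplex containing them supports an optimal plan. Hence $|\mathcal F|\le4^N$.

*The Euclidean cost in the plane.* Number the $2N$ points of $S_1$ and $R(S_2)$, and displace point $i$ by $\eta(i,i^2)$. The orientation determinant of each triple is quadratic in $\eta$, with a nonzero constant leading coefficient. For small $\eta>0$, no three points are collinear.

The orientations for small $\eta$ are determined by the signs of $O(N^3)$ polynomials of bounded degree in the six affine coefficients of $R$. In a fixed number of variables, such polynomials realize only $N^{O(1)}$ sign patterns [16].

An optimal plan for the displaced points has no crossing edges, since uncrossing would keep the masses and strictly lower the cost. The orientations determine which edges cross. For each pattern there are $2^{O(N)}$ crossing-free straight-line graphs [17], each with at most $6N$ edges.

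Let $\eta\to0$ along a subsequence on which the support is constant and the plans converge. The limit is optimal at $R$ and is supported on the same graph. These graphs form a family with $|\mathcal F|=2^{O(N)}$. ∎

---

[1] P. Koehl, M. Delarue, and H. Orland, Phys. Rev. E **103**, 012113 (2021).

[2] S. Cohen and L. Guibas, in *Proceedings of the Seventh IEEE International Conference on Computer Vision* (1999), pp. 1076–1083.

[3] S. Cabello, P. Giannopoulos, C. Knauer, and G. Rote, Comput. Geom. **39**, 118 (2008).

[4] K. Bringmann, F. Staals, K. Węgrzycki, and G. van Wordragen, arXiv:2403.04356.

[5] G. Rote, in *Proceedings of the 26th European Workshop on Computational Geometry* (2010).

[6] R. Ben-Avraham, M. Henze, R. Jaume, B. Keszegh, O. E. Raz, M. Sharir, and I. Tubis, arXiv:1411.7273.

[7] W. Lian and L. Zhang, in *Proceedings of the European Conference on Computer Vision* (2012).

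[8] P. M. Pardalos and S. A. Vavasis, J. Global Optim. **1**, 15 (1991).

[9] V. Klee and G. J. Minty, in *Inequalities III* (Academic, New York, 1972), pp. 159–175.

[10] N. Zadeh, Math. Program. **5**, 255 (1973).

[11] Y. Disser and M. Skutella, arXiv:1311.5935.

[12] D. Yarotsky, Neural Netw. **94**, 103 (2017).

[13] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, USSR Comput. Math. Math. Phys. **20**(5), 223 (1980).

[14] J. Milnor, Proc. Am. Math. Soc. **15**, 275 (1964).

[15] J. A. De Loera, J. Rambau, and F. Santos, *Triangulations* (Springer, Berlin, 2010), Sec. 6.2.

[16] R. Pollack and M.-F. Roy, Mathematika **40**, 311 (1993).

[17] M. Ajtai, V. Chvátal, M. M. Newborn, and E. Szemerédi, Ann. Discrete Math. **12**, 9 (1982).
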